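\documentclass{llncs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{mathtools}
\usepackage{amssymb}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\H{{\mathcal{H}}}
\def\O{{\mathcal{O}}}
\def\K{{\mathcal{K}}}
\def\U{{\mathcal{U}}}
\def\M{{\mathcal{R}}}
\def\Reg{{\mathrm{Reg}}}
\newcommand\norm[1]{\lVert#1\rVert}

\begin{document}
\title{Effective Dimension and the Limits of Randomized Coordinate Descent for Stochastic Optimization and Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study unconstrained convex learning in $\R^n$ from one partial derivative per step. The standard regret bound, $\O(\sqrt{nT})$, is optimal for Lipschitz losses on bounded domains. We show that for losses with coordinate smoothness constants $L_i$, the dimension can be replaced by $\sum_i\min\{1,L_i/\lambda\}$, where $\lambda$ is set by the target accuracy. We determine the minimax regret up to universal constants in three situations. Suppose, for example, that gradients, comparators and $\sum_iL_i$ are bounded by one. The worst case regret is $\min\{\sqrt{nT},T^{2/3}\}$ if the $L_i$ are known, and $\min\{T,\sqrt{nT},T^{2/3}+n^{2/3}T^{1/3}\}$ if they are unknown. It is $\min\{T,\sqrt{nT}\}$ if, in addition, coordinates are sampled nonadaptively. For stochastic optimization we give an accelerated algorithm whose noise term is optimal for every choice of the $L_i$. Without noise, it improves the $\sum_i\sqrt{L_i/\epsilon}$ complexity of accelerated coordinate descent.
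\end{abstract}

\section{Introduction}
When a data set has very many samples and very many features, it is natural to use one sample and one feature at a time. Bhandari and Singh~\cite{BS} gave two algorithms of this kind for smooth convex losses on $\R^n$. Their stochastic algorithm, SARCD, has error $\O(n^2/T^2+\sqrt{n/T})$ once its free parameter is tuned. Their online algorithm, OARCD, has regret $\O(\sqrt{nT})$. Both sample coordinates uniformly. Their work leaves two questions.
\begin{enumerate}
\item Is the factor $n$ necessary? The bounds say nothing when $T<n$, yet one of the data sets in~\cite{BS} has $100000$ features and $1950$ samples.
\item What is gained by matching the sampling probabilities to the smoothness of the individual coordinates? This is proposed as future work in~\cite{BS}.
\end{enumerate}

We answer both for general convex losses. The factor $n$ comes from the variance of a gradient estimate built from one coordinate. The usual analysis charges all of this variance, because it tracks the distance from the iterate to a fixed comparator. However, noise in a coordinate of small curvature hardly changes the expected loss. We therefore let the comparator receive the same noise as the iterate in such coordinates, and charge only for the resulting increase in its loss. The iterates may then be far from the minimizer, which an unconstrained problem permits.

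\subsection{Related Work}
Nesterov~\cite{Nes} analyzed randomized coordinate descent with exact partial derivatives. One of his bounds is $\O(\sum_iL_i/\epsilon)$ steps, times the squared radius of a level set. Allen-Zhu et al.~\cite{AQRY} and Nesterov and Stich~\cite{NS} obtained the accelerated bound $\O(\sum_i\sqrt{L_i/\epsilon})$. Yue et al.~\cite{Yue} bounded the complexity of zeroth-order methods by the trace of the Hessian and of its square root. These results do not cover noise from sampling the data.

Stochastic and online coordinate methods were studied by Dang and Lan~\cite{DL}, Wang and Banerjee~\cite{WB} and Lin et al.~\cite{LSN}. Mohri and Yang~\cite{MY} and Namkoong et al.~\cite{Nam} chose sampling probabilities to reduce the total variance of the gradient estimate. This helps when the gradients are concentrated on few coordinates, which we do not assume.

The closest lower bound is due to Acharya et al.~\cite{ACMT}. For Lipschitz convex functions on bounded domains, they proved that the error $\sqrt{n/T}$ cannot be improved, even by adaptive sampling. They also gave a problem with structured sparsity in which adaptive sampling helps. Our first family of hard instances uses Assouad's method, as theirs does.

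The closest dimension free bound is that of Dai et al.~\cite{Dai}, who trained regularized kernel machines with one sample and one random feature per step. We borrow their idea of separating the iterate from the noise of feature sampling. Replacing a comparator by an unbiased random copy is Maurey's argument~(see~\cite{SSZ}). Effective dimensions, and sampling according to them, are familiar in kernel methods~\cite{Zhang,Bach}. Our adaptive sampler uses a barrier of the kind found in~\cite{AB,BSS}.

\subsection{Our Contribution}
Let $\epsilon$ be the target accuracy, $D$ a bound on the norm of the comparator, and $\lambda=\epsilon/D^2$. Put
\[
d=\sum_{i}\min\{1,L_i/\lambda\},\qquad s=\sum_i\min\{L_i/\lambda,\sqrt{L_i/\lambda}\}.
\]
\begin{enumerate}
\item Stochastic optimization with noise level $\sigma$ takes $\O(s+d\sigma^2D^2/\epsilon^2)$ partial derivatives, and $\Omega(d+d\sigma^2D^2/\epsilon^2)$ are necessary~(Theorems~\ref{thm:stoch} and~\ref{thm:stoch-lb}).
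\item Let the gradients be bounded by $R$, and put $\chi=RD/\epsilon$. With known $L_i$, average regret of order $\epsilon$ takes $\Theta(d\chi^2)$ steps~(Theorems~\ref{thm:online} and~\ref{thm:online-lb}).
\item If only the effective dimension is known, it takes $\Theta(\min\{n\chi^2,d\chi^2+n\sqrt d\,\chi\})$ steps. The optimal algorithm changes one coordinate per step and needs $\O(\log n)$ expected amortized time to select it.
\item With the same knowledge, nonadaptive sampling takes $\Theta(n\chi^2)$ steps. Thus the order $\sqrt{nT}$ of OARCD is optimal among such algorithms, and adaptive sampling improves it by a polynomial factor.
\end{enumerate}
Table~\ref{tab} shows a special case.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $T\le n$ & $n\le T\le n^2$ & $n^2\le T\le n^3$ & $T\ge n^3$\\
\hline\hline
$L_i$ known & $T^{2/3}$ & $T^{2/3}$ & $T^{2/3}$ & $\sqrt{nT}$\\
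$L_i$ unknown & $T$ & $n^{2/3}T^{1/3}$ & $T^{2/3}$ & $\sqrt{nT}$\\
$L_i$ unknown, nonadaptive & $T$ & $\sqrt{nT}$ & $\sqrt{nT}$ & $\sqrt{nT}$\\
\hline
\end{tabular}
\caption{Worst case minimax regret, up to universal constants, for $R=D=1$ and $\sum_iL_i\le1$}
\label{tab}
\end{table}

\section{The Learning Problems}
A convex differentiable function $\varphi:\R^n\to\R$ has {\it coordinate constants} $\ell_1,\dots,\ell_n\ge0$ if $|\nabla_i\varphi(x+re_i)-\nabla_i\varphi(x)|\le\ell_i|r|$ for all $x$, $r$ and $i$. Then
\begin{equation}
\varphi(x+re_i)\le\varphi(x)+r\nabla_i\varphi(x)+\frac{\ell_i}{2}r^2. \label{eqn:descent}
\end{equation}
The gradient of such a function is Lipschitz continuous with parameter $\sum_i\ell_i$~\cite{Nes}. We need this fact only to know that the iterates and gradients of our algorithms have finite second moments.

Fix positive numbers $L_1,\dots,L_n$, and let $\Lambda=\sum_iL_i$. For $\lambda>0$ define
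\[
\rho_i=\min\Big\{1,\frac{L_i}{\lambda}\Big\},\quad s_i=\sqrt{\frac{\rho_iL_i}{\lambda}},\quad d(\lambda)=\sum_i\rho_i,\quad s(\lambda)=\sum_is_i.
\]
We call $d(\lambda)$ the {\it effective dimension}, and omit $\lambda$ when it is clear. For $\lambda\le\Lambda$ we have $1\le d\le n$ and $d\le s\le\Lambda/\lambda$. Comparing term by term also gives
\begin{equation}
d(\lambda')\ge d(\lambda)\min\{1,\lambda/\lambda'\}\quad\text{for all }\lambda,\lambda'>0. \label{eqn:d}
\end{equation}

In both problems below, a {\it query} consists of a point $x_t\in\R^n$ and a coordinate $i_t$. Both may depend on earlier answers and on internal randomness. The points that an algorithm plays or outputs are arbitrary, except that they must be integrable.

\subsection{Stochastic Optimization}
The objective $f(x)=\E_\xi[l(x,\xi)]$ is convex, has coordinate constants $L_1,\dots,L_n$, and has a minimizer $x^\ast$ with $\norm{x^\ast}\le D$. The $t$th query returns $g_{i_t}(x_t,\xi_t)$, where $g=\nabla_xl$ and $\xi_t$ is a fresh sample. For all $x$,
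\[
\E_\xi[g(x,\xi)]=\nabla f(x),\qquad \E_\xi\norm{g(x,\xi)-\nabla f(x)}^2\le\sigma^2.
\]
In our lower bound the noise is bounded by $\sigma$ almost surely, as it is in~\cite{BS}.

\subsection{Online Learning}
Convex differentiable losses $f_1,\dots,f_T$ with $\norm{\nabla f_t}\le R$ are fixed in advance. At step $t$ the algorithm plays $y_t\in\R^n$ and makes one query, which returns $\nabla_{i_t}f_t(x_t)$. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\E[f_t(y_t)]-\min_{\norm x\le D}\sum_{t=1}^Tf_t(x).
\]
This is the regret of~\cite{BS} whenever the total loss has a minimizer of norm at most $D$. An algorithm is {\it nonadaptive} if $i_1,\dots,i_T$ depend only on its internal randomness. OARCD is such an algorithm.\footnote{We read OARCD as it is analyzed in~\cite{BS}, where $y_t$ is computed from $\nabla f_{t-1}(x_t)$.}

Let $f_t$ have coordinate constants $L_{t,i}$, with means $\bar L_i=\frac1T\sum_tL_{t,i}$. We consider two classes of loss sequences.
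\begin{enumerate}
\item The class $\K$ requires $\bar L_i\le L_i$ for all $i$.
\item The class $\U\supseteq\K$ requires only $\sum_i\min\{1,\bar L_i/\lambda\}\le d(\lambda)$ for all $\lambda>0$.
\end{enumerate}
In $\U$ the algorithm knows a bound on the effective dimension, but not which coordinates are curved. If $L_i=\Lambda/n$ for all $i$, then $d(\lambda)=\min\{n,\Lambda/\lambda\}$, and $\U$ consists exactly of the sequences with $\sum_i\bar L_i\le\Lambda$.

Let $\M_{\rm kn}(T)$ and $\M_{\rm ad}(T)$ be the minimax regrets on $\K$ and $\U$, respectively. Let $\M_{\rm na}(T)$ be the minimax regret of nonadaptive algorithms on $\U$. For $0<\epsilon\le\min\{RD,\Lambda D^2\}$, write $\lambda=\epsilon/D^2$, $\chi=RD/\epsilon\ge1$ and $d=d(\lambda)\ge1$, and define
\begin{equation}
N_{\rm kn}(\epsilon)=d\chi^2,\quad N_{\rm ad}(\epsilon)=\min\{n\chi^2,\ d\chi^2+n\sqrt d\,\chi\},\quad N_{\rm na}(\epsilon)=n\chi^2. \label{eqn:N}
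\end{equation}

\section{Stochastic Accelerated Weighted Coordinate Descent}
\label{sec:stoch}
Algorithm~\ref{algo:stoch} maintains three sequences, as SARCD does. Its sampling probabilities mix the weights $\rho_i$, which control the noise, with the weights $s_i$, which give acceleration.

\begin{algorithm}
\caption{Stochastic Accelerated Weighted Coordinate Descent}
\label{algo:stoch}
\begin{algorithmic}
\State Input: $T$ and $\lambda\in(0,\Lambda]$
\State Initialize: $y_0=z_1=0$ and $p_i=\frac12(\rho_i/d+s_i/s)$ for all $i$
\For{$t=1$ to $T$}
\State $\alpha_t=\frac{2}{t+1}$, \ $a_t=\frac{2t}{\lambda T(T+1)}$
\State $x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t$
\State Draw $i_t\sim p$ and set $\hat g_t=g_{i_t}(x_t,\xi_t)\,e_{i_t}/p_{i_t}$
\State $y_t=x_t-(2\alpha_ta_t\rho_{i_t}/p_{i_t})\,\hat g_t$
\State $z_{t+1}=z_t-a_t\hat g_t$
\EndFor
\State Output: $y_T$
\end{algorithmic}
\end{algorithm}

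We state the first two results in a form that also serves Section~\ref{sec:online}. Let $\H_t$ be the history before step $t$. Let $\hat g_t$ be any square integrable, $\H_{t+1}$-measurable vector with at most one nonzero entry, and put $\bar g_t=\E[\hat g_t|\H_t]$. Let $a_1,\dots,a_T$ be positive numbers. Fix $x\in\R^n$ and a set $S$ of coordinates, and let $P$ be the projection onto these coordinates. Define
\begin{align*}
z_1&=0, & z_{t+1}&=z_t-a_t\hat g_t,\\
u_1&=x, & u_{t+1}&=u_t-a_tP(\hat g_t-\bar g_t),
\end{align*}
and $V_i=\sum_{t=1}^Ta_t^2\,\E[\hat g_{t,i}^2]$. The random comparator $u_t$ appears only in the analysis.

\begin{lemma}
\label{lemma:shift}
If a fixed convex function $\varphi$ has coordinate constants $\ell_i$, then for all $t\le T$,
\[
\E[\varphi(u_t)]\le\varphi(x)+\frac12\sum_{i\in S}\ell_iV_i.
\]
\end{lemma}
\begin{proof}
The point $w=u_t+a_tP\bar g_t$ is $\H_t$-measurable, and $u_{t+1}=w-a_tP\hat g_t$ differs from it in at most one coordinate. By~\eqref{eqn:descent},
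\[
\E[\varphi(u_{t+1})|\H_t]\le\varphi(w)-a_t\langle\nabla\varphi(w),P\bar g_t\rangle+\frac{a_t^2}{2}\sum_{i\in S}\ell_i\,\E[\hat g_{t,i}^2|\H_t].
\]
The first two terms on the right equal $\varphi(w)+\langle\nabla\varphi(w),u_t-w\rangle$, which is at most $\varphi(u_t)$ by convexity. Take expectations and sum over the steps.
\qed
\end{proof}

\begin{proposition}
\label{prop:main}
Suppose $\sum_ta_t=1/\lambda$, and let $\varphi_1,\dots,\varphi_T$ be fixed convex functions with coordinate constants $L_{t,i}$. Put $\bar L_i=\lambda\sum_ta_tL_{t,i}$, $\bar\rho_i=\min\{1,\bar L_i/\lambda\}$ and $S=\{i:\bar L_i<\lambda\}$. Then
\begin{multline*}
\sum_{t=1}^Ta_t\,\E\big[\langle\bar g_t,z_t-u_t\rangle+\varphi_t(u_t)-\varphi_t(x)\big]\\
\le\frac{\norm x^2}{2}+\sum_{t=1}^T\frac{a_t^2}{2}\,\E\Big[\norm{P\bar g_t}^2+\sum_i\bar\rho_i\hat g_{t,i}^2\Big].
\end{multline*}
\end{proposition}
\begin{proof}
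We have $z_{t+1}-u_{t+1}=z_t-u_t-a_t\big((I-P)\hat g_t+P\bar g_t\big)$. The vector in parentheses has conditional mean $\bar g_t$, and its two parts are orthogonal. Expanding the squared norm and telescoping gives
\[
\sum_ta_t\,\E\langle\bar g_t,z_t-u_t\rangle\le\frac{\norm x^2}{2}+\frac12\sum_{i\notin S}V_i+\sum_t\frac{a_t^2}{2}\,\E\norm{P\bar g_t}^2.
\]
By Lemma~\ref{lemma:shift},
\[
\sum_ta_t\,\E[\varphi_t(u_t)-\varphi_t(x)]\le\frac12\sum_{i\in S}\frac{\bar L_i}{\lambda}V_i.
\]
In the sum of these inequalities, the coefficient of $V_i$ is $\bar\rho_i/2$.
\qed
\end{proof}

\begin{theorem}
\label{thm:stoch}
Let $0<\lambda\le\Lambda$ and $T\ge6s(\lambda)$. Then Algorithm~\ref{algo:stoch} satisfies
\[
\E[f(y_T)]-f(x^\ast)\le\frac{\lambda D^2}{2}+\frac{4d(\lambda)\sigma^2}{\lambda T}.
\]
In particular, with $\lambda=\epsilon/D^2$, the error is at most $\epsilon$ once $T\ge\max\{6s,\ 8d\sigma^2D^2/\epsilon^2\}$.
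\end{theorem}
\begin{proof}
Let $A_t=a_1+\dots+a_t=\frac{t(t+1)}{\lambda T(T+1)}$. Direct computation gives
\begin{equation}
A_T=\frac1\lambda,\qquad\alpha_t=\frac{a_t}{A_t},\qquad\frac{a_t^2}{A_t}\le\frac{4}{\lambda T^2},\qquad\sum_ta_t^2\le\frac{4}{3\lambda^2T}. \label{eqn:weights}
\end{equation}
We use Proposition~\ref{prop:main} with $\varphi_t=f$ and $x=x^\ast$, so that $\bar g_t=\nabla f(x_t)$ and $\bar\rho_i=\rho_i$. Since $A_tx_t=A_{t-1}y_{t-1}+a_tz_t$, convexity gives
\[
A_tf(x_t)\le A_{t-1}f(y_{t-1})+a_tf(u_t)+a_t\langle\bar g_t,z_t-u_t\rangle.
\]
Summing over $t$ and applying the proposition,
\begin{equation}
\frac1\lambda\,\E[f(y_T)-f(x^\ast)]\le\frac{D^2}{2}+\sum_t\E[B_t+C_t], \label{eqn:BC}
\end{equation}
where
\[
B_t=\frac{a_t^2}{2}\Big(\norm{P\bar g_t}^2+\sum_i\rho_i\hat g_{t,i}^2\Big),\qquad C_t=A_t\big(f(y_t)-f(x_t)\big).
\]

Let $\sigma_{t,i}^2$ be the conditional variance of $g_i(x_t,\xi_t)$ given $\H_t$. Then $\sum_i\sigma_{t,i}^2\le\sigma^2$ and $\E[\hat g_{t,i}^2|\H_t]=(\bar g_{t,i}^2+\sigma_{t,i}^2)/p_i$. For $i\in S$ we have $s_i=\rho_i$, and so $p_i\le\rho_i$ because $s\ge d\ge1$. Hence $\norm{P\bar g_t}^2\le\sum_i\rho_i\bar g_{t,i}^2/p_i$, and
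\[
\E[B_t|\H_t]\le\sum_i\frac{a_t^2\rho_i}{p_i}\Big(\bar g_{t,i}^2+\frac{\sigma_{t,i}^2}{2}\Big).
\]

If $i_t=i$, then $y_t=x_t-(\gamma_{t,i}/L_i)\,g_i(x_t,\xi_t)e_i$, where
\[
\gamma_{t,i}=\frac{2a_t^2L_i\rho_i}{A_tp_i^2}\le\frac{8s_i^2}{T^2p_i^2}\le\frac{32s^2}{T^2}\le1.
\]
Therefore, by~\eqref{eqn:descent},
\begin{align*}
\E[C_t|\H_t]&\le\sum_i\frac{A_tp_i\gamma_{t,i}}{2L_i}\big(-2\bar g_{t,i}^2+\gamma_{t,i}(\bar g_{t,i}^2+\sigma_{t,i}^2)\big)\\
&\le\sum_i\frac{a_t^2\rho_i}{p_i}\big(\sigma_{t,i}^2-\bar g_{t,i}^2\big).
\end{align*}
The gradient terms cancel when the two bounds are added. As $\rho_i/p_i\le2d$, we obtain $\E[B_t+C_t]\le3d\sigma^2a_t^2$. Substitute this in~\eqref{eqn:BC} and use~\eqref{eqn:weights}.
\qed
\end{proof}

\begin{remark}
If $\nabla f$ is $L$-Lipschitz, we may take $L_i=L$. Then $d\le n$ and $s\le n\sqrt{L/\lambda}$, which recovers the tuned complexity of SARCD without its assumption that the iterates stay bounded. In general $s\le\min\{\Lambda/\lambda,\sum_i\sqrt{L_i/\lambda}\}$. Section~\ref{sec:examples} shows that $s$ can be polynomially smaller than both.
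\end{remark}

\section{Online Balanced Coordinate Descent}
\label{sec:online}
All our online algorithms start at $y_1=0$. They draw $i_t$ from a positive, $\H_t$-measurable distribution $p_t$ and update
\begin{equation}
\hat g_t=\frac{\nabla_{i_t}f_t(y_t)}{p_{t,i_t}}\,e_{i_t},\qquad y_{t+1}=y_t-\eta\hat g_t,\qquad\eta=\frac{1}{\lambda T}. \label{eqn:update}
\end{equation}
We call
\[
W_i=\frac1{R^2}\sum_{t=1}^T\E[\hat g_{t,i}^2]=\frac1{R^2}\sum_{t=1}^T\E\Big[\frac{(\nabla_if_t(y_t))^2}{p_{t,i}}\Big]
\]
the {\it load} of coordinate $i$. Proposition~\ref{prop:main} charges for $\sum_i\bar\rho_iW_i$. In $\U$ the weights $\bar\rho_i$ are unknown, so we keep every load small. Uniform sampling can put load $nT$ on a single coordinate. Algorithm~\ref{algo:online} avoids this by sampling a coordinate more often as its accumulated load $v_i$ approaches a barrier $b$. Throughout, $q_i$ and $Q$ denote the current values of
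\[
q_i=\frac{c^2}{(b-v_i)^2},\qquad Q=\sum_iq_i,\qquad\text{where }c=8n^{3/2}.
\]

\begin{algorithm}
\caption{Online Balanced Coordinate Descent}
\label{algo:online}
\begin{algorithmic}
\State Input: $T$, $R$ and $\lambda$
\State Initialize: $y_1=0$, $v=0$ and $b=8n^2$
\For{$t=1$ to $T$}
\State Play $y_t$ and draw $i_t$ with probabilities $p_{t,i}=q_i/2+(1-Q/2)/n$
\State Compute $\hat g_t$ and $y_{t+1}$ by~\eqref{eqn:update}
\State $v_{i_t}\gets v_{i_t}+\hat g_{t,i_t}^2/R^2$
\While{$Q>1$}
\State $b\gets b+c$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lemma:load}
Algorithm~\ref{algo:online} is well defined and satisfies
\[
\max_iW_i\le12T+32n^2,\qquad\sum_iW_i\le2nT.
\]
The expected number of times that $b$ is raised is at most $1+5T/n$.
\end{lemma}
\begin{proof}
We claim that $b>\max_iv_i$ and $Q\le1$ at the start of every step. Initially $q_i=1/n$, so the claim holds. Assume it holds at step $t$. Then $p_t$ is a distribution with $p_{t,i}\ge\max\{q_i/2,1/(2n)\}$. For $i=i_t$, let $\Delta\le p_{t,i}^{-2}$ be the increment of $v_i$. The fraction of the gap that it uses is
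\[
\omega=\frac{\Delta}{b-v_i}=\frac{\Delta\sqrt{q_i}}{c}\le\frac{\sqrt2}{c\,p_{t,i}^{3/2}}\le\frac{4n^{3/2}}{c}=\frac12.
\]
So after the increment we still have $b>\max_jv_j$, and every $q_j$ is at most $4$. The while loop then restores $Q\le1$. This proves the claim. The bound on $\sum_iW_i$ follows from $p_{t,i}\ge1/(2n)$.

With $q_i$ evaluated at the start of the step,
\begin{equation}
\E[q_{i_t}\Delta|\H_t]=\sum_i\frac{q_i}{p_{t,i}}\,\frac{(\nabla_if_t(y_t))^2}{R^2}\le2. \label{eqn:increment}
\end{equation}
Consider the potential
\[
\Phi=\frac b3+\sum_i\frac{c^2}{b-v_i}=\frac b3+c\sum_i\sqrt{q_i},
\]
whose initial value is $32n^2/3$. The increment of $v_{i_t}$ increases $\Phi$ by $q_{i_t}\Delta/(1-\omega)$, which has expectation at most $4$. Raising $b$ replaces each $\sqrt{q_i}$ by $\sqrt{q_i}/(1+\sqrt{q_i})$. It therefore changes $\Phi$ by
\[
\frac c3-c\sum_i\frac{q_i}{1+\sqrt{q_i}}\le\frac c3(1-Q)\le0.
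\]
Hence, at termination, $W_i=\E[v_i]\le\E[b]\le3\E[\Phi]\le32n^2+12T$.

It remains to count the raises. Each raise lowers $Q$ by at least
\[
\sum_i\frac{q_i^{3/2}}{1+\sqrt{q_i}}\ge\frac{Q^{3/2}}{3\sqrt n}\ge\frac1{3\sqrt n}.
\]
Each increment increases $Q$ by $q_{i_t}((1-\omega)^{-2}-1)\le6q_{i_t}\omega\le6q_{i_t}\Delta/c$. By~\eqref{eqn:increment}, this has expectation at most $12/c$. Now $Q=1$ initially, and $Q>1$ just before the last raise. So the expected number of earlier raises is at most $3\sqrt n\cdot12T/c\le5T/n$.
\qed
\end{proof}

\begin{theorem}
\label{thm:online}
Let $0<\epsilon\le\min\{RD,\Lambda D^2\}$ and $\star\in\{{\rm kn},{\rm ad},{\rm na}\}$. If $T\ge N_\star(\epsilon)$, then $\M_\star(T)\le17\epsilon T$. The bound is attained by~\eqref{eqn:update} with $\lambda=\epsilon/D^2$. The sampling rules for the three cases are $p_{t,i}=\rho_i/d$, Algorithm~\ref{algo:online}, and $p_{t,i}=1/n$, respectively.
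\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:main} with $a_t=\eta$, $\varphi_t=f_t$ and the best comparator $x$. Here $z_t=y_t$ and $\bar g_t=\nabla f_t(y_t)$. By convexity, $f_t(y_t)\le f_t(u_t)+\langle\bar g_t,y_t-u_t\rangle$. Hence
\[
\Reg(T)\le\frac{D^2}{2\eta}+\frac{\eta R^2}{2}\Big(T+\sum_i\bar\rho_iW_i\Big).
\]
Since $\eta=D^2/(\epsilon T)$, this reads
\begin{equation}
\frac{\Reg(T)}{\epsilon T}\le\frac12+\frac{\chi^2}{2T^2}\Big(T+\sum_i\bar\rho_iW_i\Big). \label{eqn:ratio}
\end{equation}

In $\K$ we have $\bar\rho_i\le\rho_i$, so $p_{t,i}=\rho_i/d$ gives $\sum_i\bar\rho_iW_i\le dT$. Uniform sampling always gives $\sum_i\bar\rho_iW_i\le nT$. In both cases the hypothesis on $T$ bounds~\eqref{eqn:ratio} by $3/2$.

Now consider Algorithm~\ref{algo:online} on $\U$. If $T\ge n\chi^2$, then $\sum_iW_i\le2nT$ bounds~\eqref{eqn:ratio} by $2$. Otherwise $T\ge d\chi^2+n\sqrt d\,\chi$. Using $\sum_i\bar\rho_i\le d$ and the bound on $\max_iW_i$, we see that~\eqref{eqn:ratio} is at most
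\[
\frac12+\frac{13}{2}\cdot\frac{d\chi^2}{T}+16\Big(\frac{n\sqrt d\,\chi}{T}\Big)^2.
\]
The two ratios sum to at most one, so this is less than $17$.
\qed
\end{proof}

\begin{remark}
Store the $q_i$ in a binary tree of partial sums, and rebuild the tree whenever $b$ is raised. By Lemma~\ref{lemma:load}, Algorithm~\ref{algo:online} then takes $\O(n+T\log(2n))$ expected arithmetic operations, besides its $T$ queries.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}
The bounds of this section allow an algorithm to query anywhere and to change all its coordinates at once. We write $\lambda=\epsilon/D^2$ and assume $\lambda\le\Lambda$. Let $H_a$ be the Huber function: $H_a(r)=r^2/2$ for $|r|\le a$, and $H_a(r)=a|r|-a^2/2$ otherwise.

Let $w_1,\dots,w_k$ be unit vectors with disjoint supports, let $\delta=D/\sqrt k$, and let $\beta\in(0,1]$. Given $\theta\in\{\pm1\}^k$, a sample $\xi\in\{\pm1\}^k$ has independent entries with $\E[\xi_j]=\beta\theta_j$. Define
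\begin{equation}
l(x,\xi)=\frac\lambda4\sum_{j=1}^k\Big(H_{2\delta}(\langle w_j,x\rangle)-\frac\delta\beta\,\xi_j\langle w_j,x\rangle\Big),\qquad F_\theta(x)=\E_\xi[l(x,\xi)]. \label{eqn:hard}
\end{equation}
These functions are convex. Their coordinate constant is $\lambda w_{j,i}^2/4$ if $i$ is in the support of $w_j$, and zero if $i$ is in no support. Moreover,
\begin{equation}
\norm{\nabla l}\le\frac{\epsilon}{4D}\Big(2+\frac1\beta\Big),\qquad\norm{\nabla l-\nabla F_\theta}\le\frac{\epsilon}{2D\beta}, \label{eqn:norms}
\end{equation}
and there is no noise if $\beta=1$.

The function $r\mapsto H_{2\delta}(r)-\delta\theta_jr$ has minimum $-\delta^2/2$ at $r=\delta\theta_j$, and it is nonnegative when $\theta_jr\le0$. So $x_\theta=\delta\sum_j\theta_jw_j$ minimizes $F_\theta$, has norm $D$, and satisfies
\begin{equation}
F_\theta(y)-F_\theta(x_\theta)\ge\frac{\epsilon}{8k}\,\big|\{j:\theta_j\langle w_j,y\rangle\le0\}\big|. \label{eqn:gap}
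\end{equation}

\begin{lemma}
\label{lemma:assouad}
Let $\beta\le1/2$ and let $\theta$ be uniform. Suppose that an algorithm makes at most $T$ queries, of which at most $m$ in expectation fall in the supports of the $w_j$. Then its output $y$ satisfies
\[
\E[F_\theta(y)-F_\theta(x_\theta)]\ge\frac{\epsilon}{32}\exp(-4\beta^2m/k).
\]
\end{lemma}
\begin{proof}
The answer to a query in the support of $w_j$ is a function of the query and of entry $j$ of the fresh sample. Queries outside all supports return zero. Let $m_j$ count the queries in the support of $w_j$, and let $\theta'$ be $\theta$ with entry $j$ flipped. By the chain rule, the laws of the transcript, including the internal randomness, satisfy
\[
{\rm KL}(\P_\theta\Vert\P_{\theta'})\le\beta\ln\frac{1+\beta}{1-\beta}\;\E_\theta[m_j]\le4\beta^2\,\E_\theta[m_j].
\]
The Bretagnolle--Huber inequality~\cite{Tsy} states that $\P(A)+\P'(A^c)\ge\frac12e^{-{\rm KL}(\P\Vert\P')}$ for every event $A$. Thus
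\[
\P_\theta(\theta_j\langle w_j,y\rangle\le0)+\P_{\theta'}(\theta'_j\langle w_j,y\rangle\le0)\ge\frac12\exp(-4\beta^2\,\E_\theta[m_j]).
\]
Average over $\theta$ and $j$, and use Jensen's inequality. The set in~\eqref{eqn:gap} then has expected size at least $\frac k4\exp(-4\beta^2m/k)$.
\qed
\end{proof}

Next we combine coordinates of small curvature into directions of sufficient curvature.

\begin{lemma}
\label{lemma:group}
One can choose $k\ge d(\lambda)/3$ and $w_1,\dots,w_k$ so that the functions~\eqref{eqn:hard} have coordinate constants $L_1,\dots,L_n$.
\end{lemma}
\begin{proof}
Scan the coordinates in order, closing a group $G_j$ as soon as $\sum_{i\in G_j}\rho_i\ge1$. Since $d\ge1$, this produces $k\ge1$ groups. Each has weight less than $2$, and the leftover coordinates have weight less than $1$. Hence $d\le2k+1\le3k$. Put $w_{j,i}=(\rho_i/\sum_{i'\in G_j}\rho_{i'})^{1/2}$ for $i\in G_j$. Then $\lambda w_{j,i}^2\le\lambda\rho_i\le L_i$.
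\qed
\end{proof}

\begin{theorem}
\label{thm:stoch-lb}
Let $0<\epsilon\le\Lambda D^2$ and $T\le\frac16d(\lambda)\max\{1,\sigma^2D^2/\epsilon^2\}$. For every algorithm that makes $T$ queries, there is a stochastic problem on which its expected error is at least $\epsilon/64$. In this problem, every sample loss is convex with coordinate constants $L_i$, and the noise is bounded by $\sigma$ almost surely.
\end{theorem}
\begin{proof}
Use the vectors of Lemma~\ref{lemma:group} and a uniform $\theta$. If $\epsilon\le\sigma D$, take $\beta=\epsilon/(2\sigma D)$. By~\eqref{eqn:norms} the noise is at most $\sigma$. Also $4\beta^2T/k\le1/2$, so Lemma~\ref{lemma:assouad} gives average error at least $\epsilon/64$.

If $\epsilon>\sigma D$, take $\beta=1$. Each query reveals at most one entry of $\theta$, and $T\le k/2$. Given the transcript, at least $k/2$ entries are still uniform. So~\eqref{eqn:gap} gives average error at least $\epsilon/32$. In either case, the error for some fixed $\theta$ is at least the average.
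\qed
\end{proof}

\begin{theorem}
\label{thm:online-lb}
Let $0<\epsilon\le\min\{RD,\Lambda D^2\}$ and $\star\in\{{\rm kn},{\rm ad},{\rm na}\}$. If $T\le N_\star(\epsilon)$, then $\M_\star(T)\ge c_0\epsilon T$, where $c_0=e^{-6}/32$.
\end{theorem}
\begin{proof}
In each case we construct a random sequence whose realizations all lie in the required class. It suffices to bound the regret averaged over this sequence. We also note a consequence of~\eqref{eqn:d}: if at most $d(\lambda)$ of the $\bar L_i$ are nonzero and each is at most $\lambda$, then the condition defining $\U$ holds.

\smallskip\noindent{\it Known constants.}
We prove the bound for all $T\le2d\chi^2$. Take $f_t=l(\cdot,\xi_t)$ with independent samples, the vectors of Lemma~\ref{lemma:group}, a uniform $\theta$, and $\beta=1/(2\chi)$. By~\eqref{eqn:norms}, $\norm{\nabla f_t}\le\epsilon\chi/D=R$, so the sequence is in $\K$. Given $\theta$, the point $y_t$ is independent of $\xi_t$. Since $4\beta^2T/k\le6$, Lemma~\ref{lemma:assouad} gives, for every $t$,
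\[
\E[f_t(y_t)-f_t(x_\theta)]=\E[F_\theta(y_t)-F_\theta(x_\theta)]\ge c_0\epsilon.
\]

\smallskip\noindent{\it Nonadaptive sampling.}
Some coordinate $J$ is queried at most $T/n$ times in expectation, whatever the losses are. Repeat the previous construction with $k=1$ and $w_1=e_J$. The sequence is in $\U$, and Lemma~\ref{lemma:assouad} applies with $4\beta^2m/k=T/(n\chi^2)\le1$.

\smallskip\noindent{\it Unknown constants.}
Since $\K\subseteq\U$, the first case lets us assume $2d\chi^2<T\le N_{\rm ad}(\epsilon)$. Then $T\le n\chi^2$, $d<n/2$ and $T\le2n\sqrt d\,\chi$. Put $k=\lfloor\min\{d,\chi^2\}\rfloor\ge1$. As $\min\{d,\chi^2\}\le2k$, we get
\[
2\chi\sqrt k\le T\le3n\chi\sqrt k.
\]
Consequently, $h=\lceil T/(12\chi\sqrt k)\rceil$ satisfies
\[
h-1\le\frac n4,\qquad h\le\frac{T}{\chi\sqrt k},\qquad kh\le T.
\]

Fix disjoint sets of steps $I_1,\dots,I_k$, each of size $h$. Draw distinct coordinates $J_1,\dots,J_k$ uniformly, and independent uniform signs $\theta_1,\dots,\theta_k$. With $\delta=D/\sqrt k$, let
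\[
f_t(x)=\frac R\delta\,H_\delta(x_{J_j}-\delta\theta_j)\quad\text{for }t\in I_j,
\]
and let $f_t=0$ at all other steps. The gradients have norm at most $R$. Only the coordinates $J_j$ have nonzero constants, and $\bar L_{J_j}=hR/(\delta T)\le R/(\chi D)=\lambda$. So the sequence is in $\U$. All the losses are nonnegative, and they vanish at $\delta\sum_j\theta_je_{J_j}$, which has norm $D$.

Fix $j$ and $t$. Condition on the internal randomness and on $(J_{j'},\theta_{j'})$ for all $j'\ne j$. Run the algorithm with the losses in $I_j$ replaced by zero, and denote its coordinates and plays by $\tilde\imath_\tau$ and $\tilde y_\tau$. These are fixed by the conditioning, while $J_j$ is uniform on $n-k+1>n/2$ coordinates.

Suppose that $J_j\ne\tilde\imath_\tau$ for all $\tau\in I_j$ with $\tau<t$. By induction on the steps, the real run receives the same answers before step $t$, and so $y_t=\tilde y_t$. This event is independent of $\theta_j$. Therefore
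\begin{equation}
\P(\theta_j\,y_{t,J_j}\le0)\ge\frac12\Big(1-\frac{2\,|\{\tau\in I_j:\tau<t\}|}{n}\Big). \label{eqn:miss}
\end{equation}
For $t\in I_j$ the right side is at least $1/4$, and $f_t(y_t)\ge R\delta/2$ on the event on the left. Thus the average regret is at least
\[
\frac{khR\delta}{8}\ge\frac{TRD}{96\chi}=\frac{\epsilon T}{96}.
\]
This exceeds $c_0\epsilon T$.
\qed
\end{proof}

\begin{remark}
The last construction also works with i.i.d.\ data. Assign the steps independently, each joining $I_j$ with probability $1/(12\chi\sqrt k)$. The expected loss then has $k$ nonzero coordinate constants, each equal to $\lambda/12$. The right side of~\eqref{eqn:miss} has mean at least $1/4$, so every output has expected error at least $\epsilon/96$. The extra term in $N_{\rm ad}$ is thus the cost of finding rare features.
\end{remark}

\section{Consequences and Examples}
\label{sec:examples}
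\begin{corollary}
\label{cor:minimax}
Suppose $\Lambda D\ge R$. For all $n$, $T$ and $\star\in\{{\rm kn},{\rm ad},{\rm na}\}$,
\[
c_0\epsilon_\star T\le\M_\star(T)\le17\epsilon_\star T,\qquad\text{where }\epsilon_\star=\max\{\epsilon\in(0,RD]:N_\star(\epsilon)\ge T\}.
\]
In particular, if $R=D=1$ and $L_i=\Lambda/n$ for all $i$, then
\begin{align*}
\M_{\rm kn}(T)&=\Theta\big(\min\{T,\ \sqrt{nT},\ (\Lambda T^2)^{1/3}\}\big),\\
\M_{\rm ad}(T)&=\Theta\big(\min\{T,\ \sqrt{nT},\ (\Lambda T^2)^{1/3}+(\Lambda n^2T)^{1/3}\}\big),\\
\M_{\rm na}(T)&=\Theta\big(\min\{T,\ \sqrt{nT}\}\big).
\end{align*}
\end{corollary}
\begin{proof}
The function $N_\star$ is continuous and tends to infinity as $\epsilon\to0$. So $\epsilon_\star$ exists, and Theorem~\ref{thm:online-lb} gives the lower bound. If $\epsilon_\star<RD$, then $N_\star(\epsilon_\star)=T$ and Theorem~\ref{thm:online} applies. If $\epsilon_\star=RD$, then always playing zero has regret at most $\epsilon_\star T$. For the explicit formulas, substitute $d=\min\{n,\Lambda/\epsilon\}$ and $\chi=1/\epsilon$ in~\eqref{eqn:N}.
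\qed
\end{proof}

Equal constants maximize $d(\lambda)$ for a given $\Lambda$, so Table~\ref{tab} follows.

As a first example, consider logistic regression with $D=1$ and feature vectors $\phi_t$ of norm at most one. Here $R=1$ and $L_{t,i}=\phi_{t,i}^2/4$, so $\sum_i\bar L_i\le1/4$. With no further knowledge of the data, Algorithm~\ref{algo:online} has regret $\O(T^{2/3}+n^{2/3}T^{1/3})$. At $T=n^2$ this is $\O(n^{4/3})$, whereas $\sqrt{nT}=n^{3/2}$. If each feature is scaled to $[-n^{-1/2},n^{-1/2}]$, bounds on the individual constants are known. The regret of~\eqref{eqn:update} is then $\O(T^{2/3})$, however many features there are.

As a second example, consider stochastic optimization with $D=1$ and $L_i=i^{-\nu}$, for a fixed $\nu\in(1,2)$. For $\epsilon\le1$ and $n\ge\epsilon^{-1/\nu}$, splitting the sums at $i=\epsilon^{-1/\nu}$ shows that both $d$ and $s$ are $\Theta(\epsilon^{-1/\nu})$. By Theorems~\ref{thm:stoch} and~\ref{thm:stoch-lb}, the optimal number of queries for small $\epsilon$ is
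\[
\Theta\big(\epsilon^{-1/\nu}(1+\sigma^2/\epsilon^2)\big).
\]
For $\nu=3/2$ and exact derivatives, this is $\Theta(\epsilon^{-2/3})$. The bounds $\sum_iL_i/\epsilon$ and $\sum_i\sqrt{L_i/\epsilon}$ have orders $\epsilon^{-1}$ and $n^{1/4}\epsilon^{-1/2}$, respectively.

\section{Conclusion}
For unconstrained smooth convex losses, the dimension in the guarantees of SARCD and OARCD can be replaced by the effective dimension $d(\lambda)$, and by nothing of smaller order. In online learning, we have also found the cost of not knowing the coordinate constants and the further cost of sampling nonadaptively, both up to universal constants.

Two gaps remain. First, our stochastic bounds match only when $s=\O(d+d\sigma^2D^2/\epsilon^2)$. The term $s$ cannot be necessary for all $L_i$, since bisection is faster when $n=1$ and $\sigma=0$. Second, our bound for unknown constants controls their averages over time. If $\sum_iL_{t,i}\le1$ is imposed at every step, the middle row of Table~\ref{tab} remains an upper bound. It also remains tight for $T\ge n^2$, because the constants of~\eqref{eqn:hard} do not vary with time. We do not know whether it is tight for $n<T<n^2$ under this stronger assumption.

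\end{document}
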